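# Bandits with Transversally Crossing Gaussian Modes: Regret Exponents & the Price of Hidden Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who serves a mixed population without seeing group labels can still rank actions by the means of the hidden groups. Existing regret bounds for this problem assume that the means are separated at every action. Yet the action that is best for the worst-off group often makes two of them equal. We find the minimax regret, up to a logarithmic factor, when the means may cross. Actions lie in $[0,1]^d$, and rewards are mixtures of unit-variance Gaussians whose unknown weights are bounded below and do not depend on the action. The means are $\beta$-smooth with $\beta>1$ and cross transversally, at most $k\ge2$ at a time, with a sufficiently small transversality constant. For the worst-group mean and the other generalized Gini metrics, the regret is $\widetilde\Theta(T^{1-\beta/(3\beta+d+2k-4)})$. For the best-group mean with an interior optimum, it is $\widetilde\Theta(T^{1-\beta/(2\beta+d)})$, the same as with labels. Given an interior optimum, we also find the exponent of every convex rank-weighted metric. Finally, in a one-parameter affine model, explore-then-exploit attains the optimal Bayesian regret $\widetilde\Theta(T^{2/3})$, while exact Thompson sampling incurs $\widetilde\Theta(T^{3/4})$.

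## 1 INTRODUCTION

Jain, Bhatt and Koppel (2026) introduced bandits in which each arm returns a draw from a Gaussian mixture and arms are ranked by a function of the mixture parameters. Components stand for subpopulations whose identities are never observed. For finitely many arms, they give an $\Omega(\sqrt T)$ lower bound. With separated components, they give an $\widetilde O(T^{2/3})$ bound for explore-then-exploit and an $\widetilde O(\sqrt T)$ Bayesian bound for Thompson sampling. They propose fairness across subpopulations as an application, and list kernelized models and an unknown number of components as future directions.

The question behind that programme is how much a learner loses by not seeing the labels. We answer it for smooth responses on a continuum of actions.

**Motivating application.** Suppose that a platform tunes the features $x$ of an item, and hidden group $m$ has mean response $f_m(x)$. A fair platform maximizes $\min_m f_m(x)$. Unless the maximizer is a local maximum of a single $f_m$, at least two groups tie there. Separation therefore fails at the very action the learner wants to play.

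This changes the cost of learning. At distance $z$ from a crossing, the learner loses order $|z|$ and gains information of order $z^2$ about where the crossing lies. Near-optimal play teaches it almost nothing. A platform that maximizes $\max_m f_m(x)$ does not face this problem, since its top group cannot cross another transversally at an interior optimum.

**Related Literature and Novelty.** For one $\beta$-smooth reward function, the regret exponent is $(\beta+d)/(2\beta+d)$. See Liu et al. (2021), and Scarlett et al. (2017) for the Matérn lower bound. Dey et al. (2026) study kernel bandits with risk criteria of the whole reward law. Bandits with Gini or Nash welfare (Busa-Fekete et al., 2017; Hossain et al., 2021; Zhang et al., 2024) observe a separate reward for each objective or agent. Hashimoto et al. (2018) protect unlabelled groups in supervised learning through a robust surrogate loss.

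Transversality appears as an identifiability condition for mixtures of regressions in Huang et al. (2013). Rates for a single mixture with close components are studied by Heinrich and Kahn (2018), Wu and Yang (2020) and Nguyen et al. (2026). We use the moment tools of Wu and Yang and the geometry of weighted power sums (Arnold, 1986).

Costly information leads to $T^{2/3}$ regret in partial monitoring (Bartók et al., 2014) and in linear bandits with biased feedback (Gaucher et al., 2022). Uninformative optimal actions occur in pricing (Broder and Rusmevichientong, 2012), and Thompson sampling is known to neglect informative actions (Russo and Van Roy, 2018). To our knowledge, no earlier work gives regret rates for crossing hidden groups.

Our **main contributions** concern the unit-variance, fixed-weight model of Section 2.

- We prove matching regret exponents for inequality-averse and for convex rank-weighted metrics (Theorems 3.1 and 3.2). The table gives examples, under (A1)–(A4) with $k\ge2$ and $\kappa$ small. For non-integer $\beta$, the same exponents hold for Matérn kernels.
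- We characterize the nonnegative rank-weighted metrics for which hiding the labels leaves the exponent unchanged (Corollary 3.3).
- Our algorithm needs no initial guess, and needs neither the weights nor the number of groups.
- We show that crossings can make explore-then-exploit optimal and Thompson sampling polynomially worse (Theorem 3.4).

| Metric | Exponent of $T$ in the minimax regret |
|---|---|
| Any rank-weighted metric, labels revealed | $1-\beta/(2\beta+d)$ |
| Max-mean, spread | $1-\beta/(2\beta+d)$ |
| Unweighted average of the group means | $1-\beta/\big(2\beta+d+2k-3+(\beta-2)_+\big)$ |
| Min-mean, generalized Gini | $1-\beta/(3\beta+d+2k-4)$ |

**Notation.** We write $[M]=\{1,\dots,M\}$ and $\|\cdot\|$ for the maximum norm. The sorted entries of $\mu$ are $\mu_{(1)}\le\dots\le\mu_{(M)}$. The $j$-th moment of $G$ is $m_j(G)$, and $\mathcal N$ is the standard Gaussian law. Positive constants $c,C$ may depend on the class parameters and the metric, but not on $T$ or the instance. Tildes hide powers of $\log T$.

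## 2 ARM ORDERING FOR CROSSING MODES

An instance $\theta=(w,f)$ has $M\ge2$ groups, with weights $w_m$ and mean functions $f_m:[0,1]^d\to\mathbb R$. In round $t$ the learner picks $x_t$ and observes only
$$Y_t=f_{Z_t}(x_t)+\xi_t,$$
where $Z_t\sim w$ and $\xi_t\sim\mathcal N$ are fresh independent draws. The reward at $x$ thus has law $G_x*\mathcal N$, where $G_x=\sum_m w_m\delta_{f_m(x)}$.

Fix $\beta>1$, $L>0$, $\kappa>0$, $0<\bar w<1/M$ and $k\in[M]$. Let $\ell=\lceil\beta\rceil-1$.

**(A1)** (*Smoothness and weights*) Each $f_m$ and its partial derivatives up to order $\ell$ are bounded by $L$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. Also $w_m\ge\bar w$.

**(A2)** (*Transversality*) For all $x$ and $m\ne l$,
$$|f_m(x)-f_l(x)|+\|\nabla f_m(x)-\nabla f_l(x)\|\ge\kappa .$$

**(A3)** (*Multiplicity*) For all $x$ and $m\le M-k$, we have $f_{(m+k)}(x)-f_{(m)}(x)\ge\kappa$.

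Assumption (A3) is empty when $k=M$. It is the usual separation condition when $k=1$.

**Definition 2.1.** A *sensitive metric* is a Lipschitz function $\Phi(\mu,w)$ on $\mathbb R^M\times\mathbb R^M$ that is invariant under relabelling of the groups. It is *rank-weighted* if $\Phi=\sum_j\lambda_j\mu_{(j)}$ for some $\lambda\neq0$.

The first notion is that of Jain et al. (2026). Put $F(x)=\Phi(f(x),w)$, $F^*=\max F$ and $\Delta_\theta(x)=F^*-F(x)$. Only our upper bound for convex metrics needs the next assumption, but all our hard instances satisfy it.

**(A4)** (*Interior optimum*) $F$ has a maximizer in $[1/4,3/4]^d$.

We attach a pair $(n,p)$ to each of two families of metrics. Informally, $n$ counts the groups that can matter at a near-optimal crossing, and moving a distance $h$ from it costs $h^p$.

**Example 2.2.** *Inequality-averse metrics.* Let $k\ge2$, and suppose that some $k$ consecutive coefficients of $\lambda$ are nonnegative, nonincreasing and not all equal. Set $(n,p)=(k,1)$. This covers the min-mean $\mu_{(1)}$. More generally, it covers every generalized Gini metric, meaning $\lambda_1\ge\dots\ge\lambda_M\ge0$ with $\lambda_1>\lambda_M$.

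**Example 2.3.** *Convex metrics.* Suppose that $\lambda_1\le\dots\le\lambda_M$. Let $n$ be the smaller of $k$ and the largest number of times that a nonzero value occurs in $\lambda$. Set $p=\min(\beta,2)$. The max-mean $\mu_{(M)}$ and the spread $\mu_{(M)}-\mu_{(1)}$ have $n=1$. The unweighted average has $n=k$.

## 3 MINIMIZING REGRET WITH CROSSING MODES

### 3.1 Pseudo-Regret Minimization

The regret of a policy is $R_T(\theta)=\mathbb E\sum_{t\le T}\Delta_\theta(x_t)$. Define
$$s=0\ \text{ if } n=1,\qquad s=\beta+2n-3-p\ \text{ if } n\ge2. \tag{1}$$
The next two theorems show that hiding the labels costs as much as adding $s$ dimensions to the action space.

**Theorem 3.1.** *Let the metric and $(n,p)$ be as in Example 2.2 or 2.3. There is $\kappa_0>0$ such that, for $\kappa\le\kappa_0$ and all large $T$, every policy has an instance satisfying (A1)–(A4) with*
$$\boxed{R_T(\theta)\ge c\,T^{\,1-\beta/(2\beta+d+s)}}$$
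*This holds even if $M$ and $w$ are known. With $s=0$, it holds for every rank-weighted metric, even if the labels $Z_t$ are revealed.*

The proof moves $n$ means along a flow that preserves their first $n-1$ weighted moments. Where two means meet, the flow preserves every moment to first order. We use it to hide a better action on a crossing.

**The algorithm.** Let $\bar M=\lfloor1/\bar w\rfloor$. The Hermite polynomial $\mathrm{He}_j(Y)$ is unbiased for $m_j(G_x)$ and has bounded variance. By median-of-means, $\lceil C\eta^{-2}\log T\rceil$ pulls of $x$ estimate the first $2\bar M-1$ moments within $\eta$, with failure probability at most $T^{-2}$. We call this an *$\eta$-probe*. A measure *fits* the probe if its moments are within $\eta$ of the estimates.

Algorithm 1 samples at a controlled distance from the crossings and interpolates across them. Estimates from the previous scale keep the groups correctly matched. Appendix A.3 specifies the constants and the fits, and gives a simpler rule for $n=1$.

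> **Algorithm 1** Elimination with interpolation across crossings ($n\ge2$)
>
> 1. Compute a pilot estimate $\hat f$ (Lemma A.4). Choose starting cubes of side $h_0$, and the groups to track on each.
> 2. For $h=h_0,h_0/2,\dots$, while $h\ge h_*:=(\log T/T)^{1/(2\beta+d+s)}$:
>    - Estimate $w$ within $h^{\beta+n-2}$ by probing an action with separated means.
>    - In each active cube, select the grid points where the inherited estimates of the tracked means have minimum gap $g\ge c_1h/2$.
>    - At each selected point, set $r=\min(g/2,\tau)$ and run an $h^\beta r^{n-1}$-probe. Fit a mixture close to the inherited estimates.
>    - In each cube, fit one polynomial per tracked group.
>    - Discard the cubes that are provably suboptimal, and split the others into cubes of side $h/2$.
> 3. Play a maximizer of the last estimate of $F$ in the remaining rounds.

**Theorem 3.2.** *Suppose that one of the following holds:*

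*(i) the metric is sensitive, (A1)–(A3) hold, and $(n,p)=(k,1)$;*

*(ii) the metric and $(n,p)$ are as in Example 2.3, and (A1)–(A4) hold.*

*Then there is a policy such that, for every such instance and $T\ge2$,*
$$\boxed{R_T(\theta)\le C\,T\left(\frac{\log T}{T}\right)^{\beta/(2\beta+d+s)}}$$
*The policy knows $T,d,\beta,L,\kappa,\bar w,k$ and the metric for each possible number of groups. It need not know $M$ or $w$. If labels are revealed, the bound holds with $s=0$ for every sensitive metric.*

Thus the inequality-averse metrics have the largest exponent among all sensitive metrics.

**Corollary 3.3.** *Consider the class (A1)–(A4), with $\kappa$ small enough.*

*(a) Let $k\ge2$ and let $\lambda\ne0$ be nonnegative. The minimax exponent equals the exponent with revealed labels if and only if $\lambda$ is nondecreasing and repeats no positive value.*

*(b) For non-integer $\beta>1$, Theorems 3.1 and 3.2 remain true if the Hölder ball in (A1) is replaced by a ball in the reproducing kernel Hilbert space of the Matérn-$\beta$ kernel.*

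### 3.2 Bayesian Regret Minimization

The obstacle persists with a single unknown parameter. Take a rank-weighted metric with $\lambda_i>\lambda_{i+1}$ for some $i$, such as the min-mean. Take equal weights, and let
$$f_i(x)=x^{(1)}-\vartheta,\qquad f_{i+1}(x)=\vartheta-x^{(1)},\qquad \vartheta\sim\mathrm{Unif}[1/4,3/4], \tag{2}$$
where $x^{(1)}$ is the first coordinate. The other means are known, distinct integers, of which $i-1$ are at most $-2$ and the rest are at least $2$.

Let $\mathrm{BR}_T$ be the regret averaged over $\vartheta$. Thompson sampling draws $\vartheta$ from the exact posterior and plays a maximizer for that draw.

**Theorem 3.4.** *For affine means satisfying (A1)–(A2) and any sensitive metric, an explore-then-exploit policy has regret at most $CT^{2/3}(\log T)^{1/3}$. In model (2), every policy has $\mathrm{BR}_T\ge cT^{2/3}$, and for $T\ge3$ Thompson sampling satisfies*
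$$\boxed{c\,T^{3/4}(\log T)^{-1/4}\le\mathrm{BR}_T\le C\,T^{3/4}(\log T)^{1/4}}$$

Model (2) has a continuum of actions and is not separated, so this does not conflict with the finite-arm statements of Jain et al. (2026).

**Conclusion and Limitations.** In our model, hiding the labels leaves the exponent unchanged for the best-served group when the optimum is interior. For the worst-served group, it pushes the exponent above $2/3$ at every smoothness level $\beta>1$. The upper bounds need a known common variance and weights that do not vary with the action. The pilot step uses compactness, so its constants are not explicit, and we do not claim that it is computationally efficient.

**Future Work.** Group-specific variances and observed contexts remain open. So do the exact exponents of rank-weighted metrics outside Examples 2.2 and 2.3.

# Appendix

## A PROOFS

### A.1 Auxiliary Results

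We use two standard inequalities. The first applies when $\Delta_\theta+\Delta_{\theta'}\ge\epsilon$ everywhere. The Bretagnolle–Huber bound $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ and the chain rule give
$$R_T(\theta)+R_T(\theta')\ge\frac{T\epsilon}2\exp\Big(-\mathbb E_\theta\sum_t\mathrm{KL}(G_{x_t}*\mathcal N\,\|\,G'_{x_t}*\mathcal N)\Big). \tag{3}$$

The second applies when $G,G'$ have compact support and $G'$ has mean zero (see Wu and Yang, 2020):
$$\mathrm{KL}(G*\mathcal N\,\|\,G'*\mathcal N)\le e^{m_2(G')/2}\sum_{j\ge1}\frac{(m_j(G)-m_j(G'))^2}{j!}. \tag{4}$$
Indeed, the density of $G*\mathcal N$ relative to $\mathcal N$ is $\sum_jm_j(G)\mathrm{He}_j/j!$. That of $G'*\mathcal N$ is at least $e^{-m_2(G')/2}$, by Jensen's inequality. Now use $\mathrm{KL}\le\chi^2$ and orthogonality. By convexity, mixing the same further components into both laws does not increase the divergence.

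In Lemmas A.1 and A.2, $G=\sum w_m\delta_{\mu_m}$ and $G'=\sum w'_m\delta_{\mu'_m}$ are probability measures on $[-L,L]$ with at most $\bar M$ atoms, and $w_m\ge\bar w$. Their first $2\bar M-1$ moments differ by at most $2\eta$. Constants may depend on $\tau$.

**Lemma A.1.** *(a) For smooth $g$,*
$$\Big|\int g\,d(G-G')\Big|\le C\eta\max_{j<2\bar M}\sup_{[-L,L]}|g^{(j)}|.$$
*(b) Suppose that $|\mu_m-\mu_l|\ge\tau$ for all $l\ne m$, and that we know a number $q$ with $|q-\mu_m|\le\tau/4$. Then $G'$ and $q$ yield estimates of $\mu_m$ and $w_m$ with error at most $C\eta$.*

*Proof.* (a) Interpolate $g$ at the atoms of both measures by a polynomial of degree less than $2\bar M$. Its Newton coefficients are divided differences, which the derivatives of $g$ bound.

(b) Take a smooth $\chi$ that equals $1$ within $\tau/4$ of $q$ and $0$ beyond $\tau/2$. By (a), $\int\chi\,dG'$ and $\int y\chi(y)\,dG'(y)$ are within $C\eta$ of $w_m$ and $w_m\mu_m$. Take their ratio, with the denominator truncated below at $\bar w$. □

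**Lemma A.2** (Stability near a crossing). *Let $G,G'$ both be indexed by $[M]$. Let $n\ge2$, $0<r\le\tau$, and $J\subset[M]$ with $|J|\le n$. Suppose that:*

- *the $\mu_m$ with $m\in J$ are pairwise at least $r$ apart, and satisfy $|\mu_m-\mu'_m|\le r/4$;*
- *each other $\mu_l$ is at least $\tau$ from their convex hull, and satisfies $|\mu_l-\mu'_l|\le\tau/4$.*

*Then, for $m\in J$,*
$$|\mu_m-\mu'_m|\le C\big(\eta\,r^{1-n}+\|w-w'\|\,r^{2-n}\big).$$

*Proof.* Order the atoms in $J$ and give each the sign of $\mu_m-\mu'_m$, choosing arbitrarily if this is zero. Let $P(y)=\pm\prod(y-y_0)$, where $y_0$ runs over the midpoints of consecutive atoms with different signs. Choose the overall sign so that $P$ has the sign of atom $m$ on $I_m=[\mu_m-r/4,\mu_m+r/4]$ for every $m\in J$.

Let $D$ be $r$ plus the diameter of these atoms. We claim that $|P|\ge c\,r^{n-2}D$ on every $I_m$. The midpoint of a gap of length $g$ is at least $g/4\ge r/4$ from every $I_m$. Since $r,D\le C$, this proves the claim when $\deg P\le n-2$. If $\deg P=n-1$, every gap contributes a root, including a gap of length at least $D/n$. The claim again follows.

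Let $U$ be the antiderivative of $P$ that vanishes at the first atom, so $|U|\le CD$ on every $I_m$. Let $\chi$ be a smooth cutoff that equals $1$ within $\tau/4$ of the hull and $0$ beyond $\tau/2$. Then
$$\sum_{m\in J}w_m\int_{\mu'_m}^{\mu_m}P=\int\chi U\,d(G-G')-\sum_{m\in J}(w_m-w'_m)U(\mu'_m).$$
The $m$-th term on the left is at least $c\,r^{n-2}D\,|\mu_m-\mu'_m|$. By Lemma A.1(a), the right side is at most $C\eta+CD\|w-w'\|$. Divide and use $D\ge r$. □

Let $\gamma(x)=\min_{m\ne l}|f_m(x)-f_l(x)|$, where an empty minimum is $\infty$. Put $K=\bar M^2+2\ell+1$ and $c_1=\kappa/(8K)$. The *grid* of a cube consists of the centres of its $K^d$ congruent subcubes.

**Lemma A.3.** *Under (A1)–(A2), there are constants $h_1,C_0$ such that the following hold for every cube $Q\subset[0,1]^d$ of side $h\le h_1$.*

*(a) At least half of the grid points of $Q$ have $\gamma\ge c_1h$.*

*(b) For all $u>0$, $\mathrm{vol}\{x\in[0,1]^d:\gamma(x)\le u\}\le Cu$.*

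*(c) If $S$ contains at least half of the grid, then $\sup_Q|P|\le C_0\max_S|P|$ for every polynomial $P$ of degree at most $\ell$.*

*Proof.* Fix $g=f_m-f_l$. By (A2) and equicontinuity, for small $h_1$ there are two cases. Either $|g|\ge\kappa/4$ throughout $Q$, or $|\partial_ig|\ge\kappa/4$ throughout $Q$ for some $i$.

In the first case, no grid point has $|g|<c_1h$. In the second, each grid line in direction $i$ has at most one such point. The fraction excluded over all pairs is at most $\binom M2/K<1/2$, which proves (a).

The same two cases and Fubini's theorem, on a fixed partition into small cubes, give (b) for $u<\kappa/4$. For larger $u$ it is trivial.

By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $\ell$ vanishes on a fraction at most $\ell/K<1/2$ of the grid. So $\max_S|P|$ is a norm. After rescaling $Q$ there are finitely many sets $S$, which proves (c). □

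The pilot runs $(1/\log T)$-probes on a lattice of mesh $1/\lceil\log T\rceil$, using $O(\log^{d+3}T)$ pulls. It returns any instance, with any number of groups, that satisfies (A1)–(A2) and fits all these probes. Call its mean functions $\hat f$.

**Lemma A.4.** *For each $e_0>0$ there is $T_0$, independent of the instance, such that the following holds. If $T\ge T_0$ and the probes succeed, the pilot has $M$ groups and, after one relabelling, $\sup_x\|\hat f(x)-f(x)\|\le e_0$.*

*Proof.* For each number of groups, the class (A1)–(A2) is compact under $C^1$ convergence of $f$ and convergence of $w$. If the lemma failed, a subsequence would give two limit instances that are not relabellings of each other, yet have the same first $2\bar M-1$ moments at every $x$. Lemma A.1(a) then gives $G_x=G'_x$ for all $x$.

By Lemma A.3(b), both instances have distinct means on a dense open set. So they have the same number of groups. On that set a unique permutation matches their means and weights. It is locally constant, so it also matches gradients.

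For each permutation, consider the set of $x$ where it matches weights, means and gradients. These finitely many sets are closed and have dense union, so they cover the cube. They are disjoint by (A2). By connectedness, one of them is the whole cube, a contradiction. □

### A.2 Proof of Theorem 3.1

*Proof Outline.* We build a ridge of nearly optimal actions along a crossing and raise it in one small cell. The information about that change is bounded by a small multiple of the regret paid in the cell.

Put $h=T^{-1/(2\beta+d+s)}$, $\epsilon=h^\beta$ and $\delta=\epsilon/h$. Since $\beta>1$, we have $\delta\to0$. It suffices to build instances with bounded Hölder norms that satisfy (A2)–(A3) with some fixed constant. Multiplying all means by a small constant then gives (A1) and determines $\kappa_0$. This changes only the constants below.

Fix a smooth $B:\mathbb R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$ and equals $1$ near $0$. Steps 1–5 treat $n\ge2$.

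**Step 1: A flow that preserves moments.** Choose a window of $n$ consecutive ranks, and re-index it by $[n]$.

- In Example 2.2, take the window in the definition, an index $i$ in it with $\lambda_i>\lambda_{i+1}$, and any admissible weights.
- In Example 2.3, take $n$ coefficients equal to some $\lambda_*\ne0$. Take $i=1$ and weights with $w_i\ne w_{i+1}$, which is possible since $\bar w<1/M$.

Write $\Phi_W(u)=\sum_{j\le n}\lambda_ju_{(j)}$ and $\lambda_W=\sum_{j\le n}\lambda_j$. In both cases $\lambda_W\neq0$. Groups outside the window get constant means, at least $1$ apart from each other and from the range of the window means, placed so that the window has the chosen ranks. Then (A3) holds. These groups add a constant to $F$, which we omit.

For $u\in\mathbb R^n$, let $V(u)=\prod_{m<l}(u_l-u_m)$. Define a polynomial vector field by
$$v_m(u)=\frac{V(u)}{w_m\prod_{l\ne m}(u_m-u_l)},$$
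and let $\varphi_\sigma$ be its local flow. For any polynomial $g$, along the flow,
$$\frac d{d\sigma}\sum_mw_mg(u_m)=V(u)\;g'[u_1,\dots,u_n], \tag{5}$$
where the brackets denote a divided difference. This vanishes if $\deg g<n$, and also wherever two coordinates coincide.

Fix a nondecreasing $b\in\mathbb R^n$ whose only tie is $b_i=b_{i+1}$. The vector $v=v(b)$ has exactly two nonzero entries, and $w_iv_i=-w_{i+1}v_{i+1}$. In particular, $\omega:=v_i-v_{i+1}\ne0$.

**Step 2: The base instance.** Let $z=x^{(1)}-1/2$. We start from window means $hb+za$, where $a$ has distinct entries and $a_i-a_{i+1}=1$. We remain free to add a common constant to the entries of $a$.

In Example 2.2, for small $u$,
$$\Phi_W(b+u)=\Phi_W(b)+\Lambda(u)-\tfrac12(\lambda_i-\lambda_{i+1})|u_i-u_{i+1}|,$$
where $\Lambda$ is linear and $\Lambda(\mathbf 1)=\lambda_W$. Choose the common constant so that
$$|\Lambda(a)|<\tfrac12(\lambda_i-\lambda_{i+1})\quad\text{and}\quad\Lambda(v-\omega a)\ne0 .$$
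Since $\Phi_W$ is concave, the metric is then at most $h\Phi_W(b)-c|z|$ for every $z$.

In Example 2.3, choose $\sum_ma_m=0$ and add $-z^2/\lambda_W$ to every window mean. The metric is then $h\Phi_W(b)-z^2$.

In both cases, let $c_0>0$ be the constant obtained in Step 3. Add $A_hB_0(z)/\lambda_W$ to every window mean, where $B_0\ge0$ is a fixed nonzero smooth bump supported in $[1/8,1/4]$. By continuity, we can choose $A_h\ge 0$, bounded in $h$, so that $F^*=h\Phi_W(b)+c_0\epsilon$. Call this instance $\theta_0$.

**Step 3: The alternatives.** Take $N\ge ch^{1-d}$ disjoint cells $Q_j\subset[1/4,3/4]^d$ of side $h$, with centres $o_j$ on $\{z=0\}$. On $Q_j$, write $y=(x-o_j)/h$. The instance $\theta_j$ replaces $hb+za=h(b+y_1a)$ on $Q_j$ by
$$h\,\varphi_{\sigma B(y)}(b+y_1a),\qquad\sigma\in\{-\delta,\delta\},$$
and leaves everything else unchanged.

The change equals $\epsilon$ times a compactly supported function of $y$ whose derivatives of each order are bounded uniformly in $h$. So Hölder norms stay bounded. Gradients change by $O(\delta)$, and $a$ has distinct entries, so (A2) holds.

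In Example 2.2, evaluate at $y=(-\omega\sigma,0,\dots,0)$. The flowed vector is $b+\sigma(v-\omega a)+O(\delta^2)$, so
$$F=h\Phi_W(b)+h\sigma\Lambda(v-\omega a)+O(h\delta^2).$$
In Example 2.3, evaluate at $y=0$ to get
$$F=h\Phi_W(b)+h\sigma\lambda_*(v_i+v_{i+1})+O(h\delta^2).$$
Here $v_i+v_{i+1}\ne0$ because $w_i\ne w_{i+1}$.

With the right sign of $\sigma$, both values are at least $h\Phi_W(b)+2c_0\epsilon$, for a constant $c_0>0$ that does not involve $A_h$. Hence $\Delta_{\theta_j}\ge c_0\epsilon$ off $Q_j$, while $\Delta_{\theta_0}\ge c_0\epsilon$ on $Q_j$. All these instances satisfy (A4).

**Step 4: Information is bounded by regret.** By (5), the weighted mean of the window is constant along the flow. Centre both window mixtures at this mean. Their moments of order $q<n$ then agree.

Along the flow, $|V(u)|\le C|u_i-u_{i+1}|\le C(|y_1|+\delta)$. By (5), the moments of order $q\ge n$ differ by at most $(Ch)^q\delta(|y_1|+\delta)$. Inequality (4) bounds the divergence of one pull at $x\in Q_j$ by
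$$Ch^{2n}\delta^2(y_1^2+\delta^2)=C\epsilon^2h^{2n-4}(z^2+\epsilon^2).$$
Off $Q_j$ the divergence is zero.

On $Q_j$ we have $z^2+\epsilon^2\le Ch^{2-p}\Delta_{\theta_0}(x)$, as the following cases show.

- If $p=1$, use $\Delta_{\theta_0}\ge c(|z|+\epsilon)$ and $|z|,\epsilon\le h$.
- If $p=2$, use $\Delta_{\theta_0}\ge c(z^2+\epsilon)$.
- If $p=\beta<2$, use $z^2+\epsilon^2\le2h^{2-\beta}\epsilon$ and $\Delta_{\theta_0}\ge c_0\epsilon$.

**Step 5: Conclusion.** We may assume that $R_T(\theta_0)\le T\epsilon$, since otherwise we are done. The cells are disjoint, so for some $j$ the total divergence in (3) is at most
$$\frac CN\,\epsilon^2h^{2n-2-p}R_T(\theta_0)\le CTh^{3\beta+d+2n-3-p}=C.$$
Then (3) gives $R_T(\theta_0)+R_T(\theta_j)\ge cT\epsilon$, as required.

**The case $s=0$.** This is the usual bump construction. Start from distinct constant means, and pick a group whose rank has coefficient $\lambda_*\neq0$. Take order $h^{-d}$ disjoint cells in $[1/4,3/4]^d$. In $\theta_0$, add $\mathrm{sign}(\lambda_*)\,\epsilon B(y)$ to that group on one cell. In $\theta_j$, also add twice that bump on another cell $Q_j$.

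Then $\Delta_{\theta_0}+\Delta_{\theta_j}\ge|\lambda_*|\epsilon$. A pull in $Q_j$ has divergence at most $2\epsilon^2$, even with labels. So some $j$ has total divergence at most $CT\epsilon^2h^d=C$, and (3) applies. □

### A.3 Proof of Theorem 3.2

*Proof Outline.* Lemma A.2 lets us refine the estimates from one scale to the next. Few cells lie near a crossing, which limits the number of pulls. Elimination limits the regret of each pull.

There are at most $T$ probes, so all completed probes succeed with probability at least $1-1/T$. The complementary event contributes $O(1)$ to the regret, and the policy plays arbitrarily if a step is infeasible. We work on the success event. We may take $T$ large, by increasing $C$. If the horizon ends during a phase, the bounds below still apply.

**Step 1: Starting cubes.** At an action $x$, sort the means and cut the list at each gap of length at least $\tau$. Call the pieces *blocks*. If $\tau\le\kappa/k$, then (A3) shows that blocks have at most $k$ members.

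We find a constant $\tau$ such that the following holds for every small enough dyadic $h_0$ and pilot error $e_0\le c_1h_0/32$. The learner can choose dyadic cubes of side $h_0$ whose union contains a maximizer, and a set of *tracked* groups on each, so that on each cube:

- $F$ is a known Lipschitz function of $w$ and the tracked means;
- every block with a tracked member has at most $n$ members, all tracked.

In case (i), take $\tau=\kappa/k$, all cubes and all groups.

In case (ii), the rearrangement inequality gives $F=\max_\pi F_\pi$, where $F_\pi=\sum_j\lambda_jf_{\pi(j)}$ and $\pi$ runs over permutations. Each $u_\pi=F^*-F_\pi$ is nonnegative and has a $(p-1)$-Hölder gradient. Taylor's theorem therefore gives, for $x\in[1/8,7/8]^d$ and $0<\rho\le1/8$,
$$\|\nabla u_\pi(x)\|\le u_\pi(x)/\rho+C\rho^{p-1}.$$

Suppose that such an $x$ has $\Delta_\theta(x)\le\tau$, and that $f_{(j+1)}(x)-f_{(j)}(x)<\tau$ for some $j$ with $\lambda_j<\lambda_{j+1}$. Let $\pi$ sort the means at $x$, and let $\pi'$ swap these two groups. Then $u_\pi(x),u_{\pi'}(x)\le C\tau$. With $\rho=\sqrt\tau$, both gradients tend to zero uniformly as $\tau\to0$. Their difference is $\pm(\lambda_{j+1}-\lambda_j)\nabla(f_{\pi(j+1)}-f_{\pi(j)})(x)$. This contradicts (A2) for small $\tau$. Fix such a $\tau\le\kappa/k$.

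Keep the cubes that meet $[1/4,3/4]^d$ and contain a point whose pilot value is within twice the pilot error bound for $F$ of the best pilot value. By (A4), they contain a maximizer. For small $h_0$ they lie in $[1/8,7/8]^d$, and $\Delta_\theta\le Ch_0\le\tau$ on them.

On each kept cube, groups with different coefficients thus stay at least $\tau$ apart. By connectedness, each group keeps one coefficient throughout the cube, and the pilot identifies it. Track the groups with nonzero coefficients. Both required properties hold.

**Step 2: Refinement when $n\ge2$.** We show by induction that phase $h$ estimates each tracked mean within $Ah^\beta$ on each active cube. The constant $A$ will not depend on $h_0$. We may therefore fix $h_0\le h_1$, small enough for Step 1, such that $c_1h_0\le\tau$ and
$$e_h:=A(2h)^\beta\le c_1h/32\qquad\text{for all }h\le h_0 .$$
This uses $\beta>1$. Apply Lemma A.4 with $e_0=e_{h_0}$. Phase $h$ then inherits estimates $q_m$ with error at most $e_h$, from the pilot or from the previous phase.

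*Weights.* By Lemma A.3(a), some action has $\gamma\ge c_1h_1$. So the action that maximizes the minimum gap of the pilot has $\gamma\ge c_1h_1/2$. Put $\zeta=h^{\beta+n-2}$. By Lemma A.1(b), a $c\zeta$-probe at that action gives $\hat w$ with $\|\hat w-w\|\le\zeta$.

*Means.* In an active cube $Q$, let $S_Q$ be the set of selected grid points. It includes all grid points with $\gamma\ge c_1h$, hence at least half of the grid. At $x\in S_Q$, the tracked true means are at least $g-2e_h\ge r$ apart. Also $r\ge c_1h/4$ and $2e_h\le r/4$.

Choose any mixture $(\mu',w')$ on $[-L,L]$ that fits the probe at $x$ and satisfies

- $\|w'-\hat w\|\le\zeta$;
- $|\mu'_m-q_m(x)|\le e_h$ for tracked $m$;
- $|\mu'_l-\hat f_l(x)|\le\tau/8$ for the other $l$.

The true mixture is feasible. Apply Lemma A.2 to each tracked block, with $\eta=h^\beta r^{n-1}$. For tracked $m$ it gives
$$|\mu'_m-f_m(x)|\le C(h^\beta+\zeta r^{2-n})\le C_1h^\beta .$$

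For each tracked $m$, take a polynomial of degree at most $\ell$ that minimizes the largest deviation from these estimates over $S_Q$. The Taylor polynomial of $f_m$ has error at most $C_2h^\beta$ on $Q$. So the two polynomials differ by at most $2(C_1+C_2)h^\beta$ on $S_Q$. Lemma A.3(c) closes the induction with $A=2C_0(C_1+C_2)+C_2$.

**Step 3: Elimination.** The plug-in estimate of $F$ has error at most $C_3h^\beta$ on every active cube. Keep a cube if its largest estimate is within $2C_3h^\beta$ of the overall largest. A cube containing a maximizer is kept. Every kept cube contains a point $x$ with $\Delta_\theta(x)\le4C_3h^\beta$.

Every point $x'$ of that cube has $\Delta_\theta(x')\le Ch^p$. In case (i), this holds because $F$ is Lipschitz. In case (ii), let $\pi$ sort the means at $x$. Since $2x-x'\in[0,1]^d$,
$$\Delta_\theta(x')\le u_\pi(x')\le u_\pi(x')+u_\pi(2x-x')\le2u_\pi(x)+Ch^p\le Ch^p .$$
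So each grid pull in phase $h$ costs at most $Ch^p$. In the first phase this holds because $h_0$ is constant.

**Step 4: Counting pulls.** For $x\in S_Q$ and $x'\in Q$, we have $\min(\gamma(x'),1)+h\le Cr(x)$. The number of grid pulls in phase $h$ is therefore at most
$$Ch^{-2\beta-d}\log T\int_{[0,1]^d}\big(\min(\gamma,1)+h\big)^{2-2n}\le Ch^{-2\beta-d-2n+3}\log T .$$
The last step applies Lemma A.3(b) to dyadic level sets of $\gamma$, using $2n-2>1$. By Step 3 and (1), these pulls cost at most $Ch^{-(\beta+d+s)}\log T$.

The weight probe costs at most $Ch^{-2\beta-2n+4}\log T$. This is of no larger order, since $p\le2\le d+1$.

The final action has gap at most $Ch_*^\beta$. Summing over the phases,
$$R_T\le C\log^{d+3}T+Ch_*^{-(\beta+d+s)}\log T+CTh_*^\beta\le CTh_*^\beta .$$

**Step 5: The case $n=1$.** Now each tracked mean is $\tau$-isolated. By Lemma A.1(b), an $\eta$-probe estimates it and its weight within $C\eta$. In case (i) all groups are tracked, and in case (ii) the weights are not needed. We eliminate points instead of cubes.

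In phase $h$, consider the surviving points in each dyadic subcube of side $h$ of a starting cube. Map them to their vectors of monomials of degree at most $\ell$. Choose among these vectors a basis of their span whose volume is at least half the supremum. By Cramer's rule, every surviving vector is a combination of this basis with coefficients in $[-2,2]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Run $h^\beta$-probes at the basis points. The same combinations reproduce Taylor polynomials exactly, so they estimate the tracked means, and hence $F$, within $Ch^\beta$ at all surviving points. Discard the points whose estimate falls below the best by more than twice this error. A maximizer survives, and all survivors have gap at most $Ch^\beta$.

Phase $h$ thus uses at most $Ch^{-2\beta-d}\log T$ pulls, each costing at most $Ch^\beta$. Stopping at $h_*$ and playing a survivor gives the bound with $s=0$.

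If labels are revealed, group sample means and frequencies replace Lemma A.1(b) at every action. The same argument then applies on all of $[0,1]^d$. □

### A.4 Proof of Corollary 3.3

(a) The stated condition is Example 2.3 with $n=1$, for which $s=0$. If it fails, there are two cases. If $\lambda$ is nondecreasing, it repeats a positive value, so $n\ge2$ and $s>0$. Otherwise $\lambda_i>\lambda_{i+1}\ge0$ for some $i$. Then Theorem 3.1 applies to the subclass with $k=2$, with $s=\beta>0$.

(b) The Matérn-$\beta$ space consists of restrictions of functions in $H^{\beta+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10). For non-integer $\beta$ it embeds in the Hölder space of order $\beta$, so the upper bounds carry over.

Each mean in Appendix A.2 is a uniformly smooth function plus at most two terms $h^\beta g((x-o_j)/h)$. Here $g$ is supported in the unit cube centred at $0$ and has uniformly bounded derivatives of each order. By scaling, these terms have bounded $H^{\beta+d/2}$ norm. So the lower bounds carry over too. □

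### A.5 Proof of Theorem 3.4

**Step 1: Explore-then-exploit.** Run the pilot, which has error at most $c_1h_1/32$ for large $T$. Fix one cube of side $h_1$, and select its grid points with pilot gap at least $c_1h_1/2$. They form at least half of the grid, and each has $\gamma\ge c_1h_1/4$.

Run $\eta$-probes at these points. By Lemma A.1(b), all means and weights there are estimated within $C\eta$. By Lemma A.3(c), the best affine fits have error at most $C\eta$ on the small cube, and hence on $[0,1]^d$. Committing to a plug-in maximizer gives regret at most
$$C\log^{d+3}T+C\eta^{-2}\log T+CT\eta.$$
Take $\eta=(\log T/T)^{1/3}$. Model (2) satisfies (A1)–(A2) with fixed constants, so this bound applies to it.

**Step 2: A bound for every policy.** In model (2), let $a_t=x_t^{(1)}$. The gap in round $t$ is $(\lambda_i-\lambda_{i+1})|a_t-\vartheta|$. By (4), the divergence between $\vartheta$ and $\vartheta'$ in that round is at most
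$$C\big((a_t-\vartheta)^2-(a_t-\vartheta')^2\big)^2. \tag{6}$$

Let $W=\sum_t\mathbb E(a_t-\vartheta)^2$, and let $\epsilon\le1/4$. Apply (3) to $\vartheta$ and $\vartheta+\epsilon$, average over $\vartheta\in[1/4,1/2]$, and use Jensen's inequality. This gives
$$\mathrm{BR}_T\ge cT\epsilon\exp\big(-C\epsilon^2W-CT\epsilon^4\big). \tag{7}$$
We always have $W\le C\,\mathrm{BR}_T$. So either $\mathrm{BR}_T\ge T^{2/3}$, or (7) with $\epsilon=T^{-1/3}/4$ gives $\mathrm{BR}_T\ge cT^{2/3}$.

**Step 3: The information gained by Thompson sampling.** We use the information accounting of Russo and Van Roy (2016). Let $H_t$ be the history after round $t$. Given $H_{t-1}$, both $a_t$ and $\vartheta$ are independent posterior draws. Let $\vartheta'$ be a third.

The conditional mean of $\cos Y_t$ given $(\vartheta,x_t)$ is $\frac2Me^{-1/2}\cos(a_t-\vartheta)$ plus a constant. Also $|\cos u-\cos u'|\ge c|u^2-u'^2|$ on $[-1/2,1/2]$. Pinsker's inequality therefore gives
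$$I(\vartheta;Y_t\mid H_{t-1},x_t)\ge c\,\mathbb E\big((a_t-\vartheta)^2-(a_t-\vartheta')^2\big)^2 .$$

Among three numbers with range $D$, one extreme is within $D/2$ of the middle one. For one assignment of roles, the difference of squares is therefore at least $3D^2/4$. By exchangeability, the right side is at least $c\,\mathbb E(a_t-\vartheta)^4$.

On the other hand, $I(\vartheta;H_T)$ is at most the average divergence from the law of $H_T$ given $\vartheta$ to any fixed law. Take the fixed law to be the uniform mixture over $T$ equally spaced parameter values. Comparing with the nearest value and using (6) gives $I(\vartheta;H_T)\le\log T+C$. By the chain rule,
$$\sum_t\mathbb E(a_t-\vartheta)^4\le C\log T .$$

**Step 4: Both bounds.** Hölder's inequality now yields
$$\mathrm{BR}_T\le CT^{3/4}(\log T)^{1/4}\qquad\text{and}\qquad W\le C\sqrt{T\log T}.$$
Substituting the second bound into (7) with $\epsilon=(T\log T)^{-1/4}/4$ gives $\mathrm{BR}_T\ge cT^{3/4}(\log T)^{-1/4}$. □
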